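\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse NMF beyond Separability:\\ Optimal Robustness in Polynomial Time for Incoherent Archetypes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how heavily sparse nonnegative archetypes can be mixed before they can no longer be recovered. The answer involves three numbers: the largest inner product $\eta$ between two normalized archetypes, the $\ell_1$ norm $\Lambda$ needed to write an archetype as a signed combination of noiseless data points, and the size $\delta$ of the adversarial noise in each point. Separable data have $\Lambda=1$. If $\Lambda(\sqrt\eta+\delta)$ is below an absolute constant, we recover every archetype with error $O(\sqrt{\Lambda\eta}+\Lambda\delta)$, and we show that this rate is minimax optimal. If $\Lambda\sqrt\eta$ is above an absolute constant, the same noiseless data can have two entirely different sparse factorizations. Neither factor is assumed to be random, separable or of full rank, and the bounds do not depend on the number of archetypes, samples or features. The algorithm runs in polynomial time when $\delta\le\Lambda^{-1-\gamma}$, for any fixed $\gamma>0$. Under a further condition, which random archetypes of density $\theta$ satisfy given enough features, the error improves to $O(\Lambda\delta)$. Such archetypes are recovered exactly from every noiseless mixture with $\Lambda\le c/\sqrt\theta$.
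\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF) one observes
\begin{equation}\label{model}
X=W_0H_0+Z,\qquad W_0\in\R_{\ge0}^{m\times k},\quad H_0\in\R_{\ge0}^{k\times n},
\end{equation}
and tries to estimate the rows of $H_0$, called the archetypes. Since \citet{LS99}, the appeal of the method has been that the archetypes often look like \emph{parts}: sparse vectors, any two of which overlap only a little. We study when this property is enough to find them.

\smallskip\noindent\textbf{Archetypal Analysis.}
Building on \citet{CB94}, \citet{JM20} choose, among the archetypes that fit the data, those nearest to its convex hull. \citet{BM24} add a budget $\|H\|_0\le\ell$, which gives Sparse Archetypal Analysis (SAA). Their experiments suggest that sparsity and proximity to the data reinforce each other. Both estimators are global minimizers of nonconvex problems, and the accompanying descent methods are only known to reach stationary points.

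\smallskip\noindent\textbf{Robustness.}
The guarantee of \citet{JM20} rests on a uniqueness assumption that is difficult to check. The bounds of \citet{BM24} avoid it, but they contain the distance from the archetypes to the noiseless data. They therefore vanish with the noise only for \emph{separable} data, in which each archetype is itself a data point \citep{DS03}. Sparsity enters these bounds only as a cost. Volume criteria identify the factorization when one factor is sufficiently scattered \citep{FHS18,QCH26}, and \citet{BGS25} prove that the minimum-volume estimator is robust under a stronger version of that condition. These results concern nonconvex programs and factors of full rank, and the noise allowed by the last one decreases polynomially with $k$.

\smallskip\noindent\textbf{Sparsity.}
Linearly independent sparse archetypes can be sought as the sparsest vectors in the row space of the data. \citet{SWW12} do this efficiently for a random factor of density up to about $k^{-1/2}$, and \citet{SQW17} reach constant density when $n$ is a large polynomial in $k$. \citet{AHJK12} replace randomness by expansion of the supports, with additional conditions on the entries for efficient recovery. None of this applies when $k>n$.

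\smallskip\noindent\textbf{Algorithms.}
NMF is solvable in polynomial time for separable data \citep{AGKM12}, and when the data fill suitable faces of the simplex \citep{GZ15}. Other guarantees assume that $W_0$ is random. They include results for incoherent dictionaries \citep{AGM14} and for alternating updates from a warm start \citep{LLR16}. The closest work to ours is \citet{ABGM14}, which learns nonnegative features with small pairwise overlaps in quasi-polynomial time from random Bernoulli weights. Their weights may be denser than our condition allows, so the results are not comparable. \citet{AV18} ask for algorithms that tolerate arbitrary supports in $W_0$. They give one for a semirandom model, in which all nonzero values and some of the supports remain random.

\smallskip\noindent\textbf{Our Contributions.}
We assume that the archetypes have pairwise inner products at most $\eta$, and that they lie in the symmetrized convex hull of the data after it is dilated by a factor $\Lambda$.
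\begin{itemize}
\item We recover every archetype to within $O(\sqrt{\Lambda\eta}+\Lambda\delta)$ when $\Lambda(\sqrt\eta+\delta)$ is below an absolute constant (Theorem~\ref{main}). To our knowledge, this is the first polynomial-time guarantee for incoherent archetypes with worst-case weights that are far from separable.
\item We prove that both the rate and the threshold $\Lambda\asymp\eta^{-1/2}$ are optimal up to constants, for all estimators (Theorem~\ref{lower}).
\item We give a condition under which the error is $O(\Lambda\delta)$, so that noiseless recovery is exact, and we verify it for random sparse archetypes (Theorem~\ref{exact} and Proposition~\ref{random}).
\end{itemize}

\noindent\textbf{Notation.}
Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $v(c)$ is the $c$-th entry of $v$. The operations $|v|$, $v_+$, $v^2$, $\min(v,v')$ and inequalities between vectors are entrywise. The vector $v_G$ agrees with $v$ on $G$ and is zero elsewhere. We write $h_i$ for the rows of $H_0$, $x_r$ for the rows of $X$, $W_{ri}$ for the entries of $W_0$, and $X_0=W_0H_0$. The map $P_\ell$ keeps the $\ell$ largest entries of a nonnegative matrix. We count the exact solution of a linear or second-order cone program as a polynomial-time operation. Proofs are in the appendix.

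\section{Problem Formulation}

\subsection{Model setup}

\begin{dfn}\label{class}
Let $\eta>0$, $\Lambda\ge1$ and $\delta\ge0$. A factorization \eqref{model} belongs to $\M(\eta,\Lambda,\delta)$ if each $h_i$ has unit norm, each row of $W_0$ sums to at most one, each row of $Z$ has norm at most $\delta$, and:
\begin{enumerate}
\item (\emph{Overlap}) $\ip{h_i}{h_j}\le\eta$ for all $i\ne j$.
\item (\emph{Mixing}) For each $i$ there is $b\in\R^m$ with $h_i=bX_0$ and $\|b\|_1\le\Lambda$.
\end{enumerate}
\end{dfn}

The first condition bounds the mutual coherence \citep{DH01}. Nonnegative vectors cannot become incoherent through cancellation, so here it expresses sparsity. For instance, normalized indicators of sets of size $s$ that share at most $t$ elements pairwise have $\eta=t/s$. Only pairs are constrained, and every feature may belong to many archetypes. The second condition relaxes the requirement of \citet{CB94} that $b$ be a probability vector.

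\begin{rmk}
The model of \citet{BM24} has weights that sum to one and archetypes of any length. To obtain our normalization, divide $X$ by the largest length and move the lengths into $W_0$. We thus estimate the directions of the archetypes. If these are known exactly, $Z=0$ and the rank is $k$, the lengths follow by intersecting each direction with the affine hull of the data.
\end{rmk}

\subsection{Illustrative examples}

\begin{exa}\label{groups}
Split the archetypes into groups of size $t+1$. For each $i$, let $x_i$ be the average of the other $t$ members of its group. Then $h_i=\sum_{j\ne i}x_j-(t-1)x_i$, where the sum runs over the group, so $\Lambda=2t-1$ is admissible. No weight exceeds $1/t$, and every archetype is at distance at least $1-1/t-\eta$ from the convex hull of the data.
\end{exa}

\begin{exa}
Replace each noiseless point $x$ by $\lambda x+(1-\lambda)\bar x$, where $\bar x$ is their mean and $0<\lambda<1$. This multiplies $\Lambda$ by at most $2/\lambda$. All weights are now positive, so $W_0$ is neither separable nor sufficiently scattered.
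\end{exa}

\subsection{Robustness to noise}

Let $\mathcal L(H,H')$ be the sum, over the rows of $H$, of the squared distance to the nearest row of $H'$. \citet{BM24} call an estimator $\hat H$ \emph{weakly robust} when $\mathcal L(H_0,\hat H)$ is controlled and \emph{strongly robust} when $\mathcal L(\hat H,H_0)$ is controlled. We use the Hausdorff distance $d(\hat H,H_0)$ between the two sets of rows. If $\hat H$ has $k$ rows, both losses are at most $k\,d(\hat H,H_0)^2$.

\section{Archetypal Analysis with Incoherent Archetypes}

Throughout, we put
\[
\zeta=\sqrt{\Lambda\eta}+\Lambda\delta .
\]

\begin{thm}\label{main}
There is an absolute constant $c_0>0$ with the following property. Suppose that \eqref{model} belongs to $\M(\eta,\Lambda,\delta)$ and
\begin{equation}\label{cond}
\Lambda(\sqrt\eta+\delta)\le c_0 .
\end{equation}
Given only $X,\eta,\Lambda,\delta$, the algorithm of Sections~\ref{s:list}--\ref{s:refine} returns, with probability at least $0.99$, exactly $k$ nonnegative unit vectors that satisfy, after relabeling,
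\[
\|\hat h_i-h_i\|\le100\,\zeta\qquad\text{for all } i\in[k].
\]
Its running time is
\[
\mathrm{poly}\big(m,n,\log(\Lambda/\zeta)\big)\cdot(2m)^{O(\log(2\Lambda)/\log(1/\zeta))}.
\]
If $\delta\le\Lambda^{-1-\gamma}$ for some $\gamma\in(0,1/2]$, the last exponent is $O(1/\gamma)$.
\end{thm}

The probability refers only to the random choices made by the algorithm. For fixed $\gamma$, the degree of the polynomial does not depend on $\Lambda$, $\eta$ or $k$.

\paragraph{Comparison with \citet{BM24}:}
A sparsity budget can be imposed afterwards. Let $\beta=\|H_0-P_\ell(H_0)\|_F$. Since $\|P_\ell(\hat H)-\hat H\|_F\le\|P_\ell(H_0)-\hat H\|_F$, the matrix $\tilde H=P_\ell(\hat H)$ satisfies
\[
\max\{\mathcal L(H_0,\tilde H),\mathcal L(\tilde H,H_0)\}^{1/2}\le200\sqrt k\,\zeta+\beta .
\]
In the weak robustness bound of their Theorem~3, $\delta$ and $\beta$ have coefficients at least $k^2$, and the distance from the archetypes to the data has a coefficient at least $k^{3/2}$. That bound is uninformative in Example~\ref{groups} already for $t=2$. Theorem~\ref{main} allows $t$ to grow like $\eta^{-1/2}$. In exchange, we assume incoherence, which they do not, and our estimator is not the SAA minimizer.

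\subsection{The threshold and the rate are optimal}

\begin{thm}\label{lower}
1. (Threshold) For every prime $p$, some matrix $X$ has two factorizations in $\M\big(\frac1{p^2+1},2p+3,0\big)$ with the following properties. Both have $k=p^2(p+1)$ linearly independent archetypes, each with $p^2+1$ nonzero entries. Every archetype of the first has inner product at most $\frac{p+1}{p^2+1}$ with every archetype of the second. Consequently, if $\eta\le1$ and $\Lambda\sqrt\eta\ge7$, every estimator has $d(\hat H,H_0)\ge0.44$ on some member of $\M(\eta,\Lambda,0)$.

2. (Rate) If $\Lambda\ge3$ and $\Lambda(\sqrt\eta+\delta)\le1/2$, every estimator has $d(\hat H,H_0)\ge\zeta/5$ on some member of $\M(\eta,\Lambda,\delta)$.
\end{thm}

For a randomized estimator, these bounds hold with probability at least $1/2$. The competing factorizations have the same number of nonzero entries, so knowing $k$ and $\ell$ does not help.

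The loss of identifiability is abrupt. Take $\delta=0$ and let $\eta\to0$. At $\Lambda=c_0/\sqrt\eta$, the error is $O(\eta^{1/4})$ and is attained in polynomial time. At $\Lambda=7/\sqrt\eta$, no estimator is consistent.

\subsection{Exact recovery}

Theorem~\ref{lower} shows that removing the term $\sqrt{\Lambda\eta}$ takes a further assumption. Ours involves $H_0$ only. It says that an archetype has few tiny entries, and that combinations of the others leave some spread-out mass outside its support.

\begin{dfn}\label{regular}
Let $s>0$ and $\mu,\nu\in(0,1]$, and let $S_i$ be the support of $h_i$. We call $H_0$ \emph{$(s,\mu,\nu)$-regular} if, for every $i$:
\begin{enumerate}
\item at most $\mu^4s/1000$ entries of $h_i$ lie in $(0,2\nu/\sqrt s\,]$;
\item $\big\|\min(|e|,\|e\|/\sqrt s)_{S_i^c}\big\|\ge\mu\|e\|$ for all $e\in\mathrm{span}\{h_j:j\ne i\}$.
\end{enumerate}
\end{dfn}

\begin{thm}\label{exact}
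In the setting of Theorem~\ref{main}, suppose that $H_0$ is $(s,\mu,\nu)$-regular and $\zeta\le\nu\mu^2/4000$. Given $\nu/\sqrt s$, one further convex program per archetype (Section~\ref{s:exact}) reduces the error of each archetype to at most $120\Lambda\delta/\mu$. In particular, recovery is exact when $\delta=0$.
\end{thm}

\begin{pro}\label{random}
There are absolute constants $C,\mu,\nu>0$ such that the following holds for $k\ge2$, $\theta\le1/2$ and $n\ge C(k/\theta+\theta^{-2}\log k)$. Draw the entries of a $k\times n$ matrix independently, equal to zero with probability $1-\theta$ and uniform on $[0,1]$ otherwise. Normalize its rows to obtain $H_0$. With probability at least $0.99$, $H_0$ satisfies the overlap condition with $\eta=\theta$ and is $(\theta n,\mu,\nu)$-regular.
\end{pro}

These archetypes are therefore recovered exactly, in polynomial time, from every noiseless mixture with $\Lambda\le c/\sqrt\theta$, where $c$ is an absolute constant. The weights may be chosen after seeing $H_0$. Since $\theta\approx\ell/(kn)$, the admissible amount of mixing grows like $\sqrt{kn/\ell}$. For a small constant density, $n=O(k)$ features suffice, although each feature is shared by about $\theta k$ archetypes.

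\section{Optimization Algorithms}

Fix $\sigma=10^{-6}$. Our programs use the convex sets
\[
\Omega=\{(z,b):\ z\ge0,\ \|z\|\le1,\ \|b\|_1\le\Lambda,\ \|z-bX\|\le\Lambda\delta\},\qquad
\C=\{z:(z,b)\in\Omega\text{ for some }b\}.
\]
Every archetype lies in $\C$. The first step finds a list that approximates all archetypes, which is a form of weak robustness. The second discards the spurious members of the list, which gives strong robustness. The third reaches the optimal rate. The propositions of this section assume the hypotheses of Theorem~\ref{main}.

\subsection{Initialization by sampling features}\label{s:list}

On most of the mass of $h_i$, the ratio of two data points is close to the ratio of their weights on $h_i$. A few features drawn from $h_i$ thus reveal the $i$-th column of $W_0$ up to scale. We find such features by repeated sampling, as in \citet{FB81}. \citet{ABGM14} also search over small sets of features, but test them using the randomness of the weights.

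Let $N$ be the least odd integer with $N\ge2\log(2m)/\log(1/\zeta)$, and let $Q=\min(2n,256\Lambda^2)$. For each $u\in[m]$ with $x_u\ne0$, repeat the following trial $\lceil2Q^N\log(200\Lambda m)\rceil$ times.
\begin{enumerate}
\item Draw $c_1,\dots,c_N$ independently from $\pi_u(c)=\frac{x_u(c)^2}{2\|x_u\|^2}+\frac1{2n}$.
\item For each $r$, let $\varphi_r$ be the median of the ratios $x_r(c_l)/x_u(c_l)$, $l\in[N]$. A ratio with zero denominator counts as zero.
\item Maximize $\ip b\varphi$ over $(z,b)\in\Omega$. If $\|z\|\ge1-\sigma$, add $z$ to the list $\V$.
\end{enumerate}

\begin{pro}\label{list}
With probability at least $0.99$, each $h_i$ is within distance $\sigma$ of some $v_i\in\V$.
\end{pro}

As $\Lambda$ grows, a good feature becomes harder to draw. When $\delta\le\Lambda^{-1-\gamma}$ it also becomes more reliable, so fewer are needed. The two effects balance, and the number of trials stays polynomial.

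\subsection{Removing spurious candidates}\label{s:prune}

By incoherence, $(\sum_jy_jh_j)^2$ is close to $\sum_jy_j^2h_j^2$. The squared candidates therefore form an almost separable data set, to which we adapt the extreme point test of \citet{AGKM12}. We also truncate the competing candidates, since otherwise many narrow archetypes together could imitate a wide one.

For $f\in[0,1]^n$, write $\|v\|_f^2=\sum_cf(c)v(c)^2$, and put $M=\Lambda/\sigma^2$. We keep $v\in\V$ if some $f\in[0,1]^n$ satisfies
\begin{equation}\label{test}
\|v\|_f\ge1-3\sigma,\qquad \|\min(v',Mv)\|_f\le1-12\sigma\quad\text{for all }v'\in\V\text{ with }\|v'-v\|\ge0.006 .
\end{equation}
After squaring, this is a linear program in $f$. From the candidates that are kept, select a maximal subset with pairwise distances at least one.

\begin{pro}\label{prune}
On the event of Proposition~\ref{list}, exactly $k$ candidates are selected, one within distance $0.01$ of each archetype.
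\end{pro}

\subsection{Improving the candidates}\label{s:refine}

Fix a selected candidate $v$, and take medians over features with weights $v(c)^2$. Let $u$ be an index $r$ that maximizes the median of $x_r/v$. Let $\varphi_r$ be the median of $x_r/x_u$, and put
\[
g_r=\Lambda(x_r-\varphi_rx_u),\qquad \mathcal F=\{z\in\C:\|z-v\|\le0.01\}.
\]
The archetype near $v$ almost cancels in each $g_r$, so we look for a vector that avoids the large entries of every $g_r$. Start from $z^0=v$, and let $z^{t+1}$ be any $z\in\mathcal F$ such that
\begin{equation}\label{update}
\big\langle z,\ (|g_r|-z^t/10)_+\big\rangle\le400\,\zeta^2\qquad\text{for all }r\in[m].
\end{equation}
After $\lceil\log(1/\zeta)\rceil$ steps, normalize the iterate and call it $\hat h$.

\begin{pro}\label{refine}
If $v\in\C$ and $\|v-h_i\|\le0.01$, then \eqref{update} is always feasible and $\|\hat h-h_i\|\le100\zeta$.
\end{pro}

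\subsection{Removing the bias}\label{s:exact}

For Theorem~\ref{exact} we add an $\ell_1$ rounding step, in the spirit of \citet{SWW12} and \citet{BKS14}. Let $G=\{c:\hat h(c)\le\nu/\sqrt s\}$. We solve
\begin{equation}\label{round}
\min_{z,b}\ \sum_{c\in G}z(c)\quad\text{s.t.}\quad z\ge0,\quad\ip z{\hat h}=1,\quad\|b\|_1\le2\Lambda,\quad\|z-bX\|\le2\Lambda\delta,
\end{equation}
and return $z/\|z\|$.

\section{Conclusion}

Small pairwise overlap can take the place of separability in NMF. Archetypes with overlap $\eta$ can be recovered from arbitrary mixtures up to $\Lambda\asymp\eta^{-1/2}$ and no further, and the optimal error is of order $\sqrt{\Lambda\eta}+\Lambda\delta$.

Three limitations remain. First, when $\delta$ is of order $1/\Lambda$, the estimator is still optimal, but our running time bound has exponent $O(\log(2\Lambda))$. We do not know whether this is necessary. Second, we have not optimized the constants, which are far too conservative for practice, and we report no experiments. Third, dense archetypes, such as those of density $0.8$ in the simulations of \citet{BM24}, are outside our assumptions.

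\appendix
\section*{Proofs and Technical Details}

\section{Additional Notation}

Put $\rho=10^{-14}$, $c_0=10^{-30}$ and $\varepsilon=\Lambda(\sqrt\eta+\delta)$. Except in the proofs of Theorem~\ref{lower} and Proposition~\ref{random}, we assume the hypotheses of Theorem~\ref{main}, so $\zeta\le\varepsilon\le c_0$.

When an index $i$ is fixed, we write $h=h_i$ and $w^*=\max_rW_{ri}$. We let $b^*$ be the vector given by the mixing condition, so that $(h,b^*)\in\Omega$. For $\alpha\ge1$, a vector $d$ is \emph{$\alpha$-small} if
\[
|d|\le d_1+d_2\quad\text{for some }d_1,d_2\ge0\text{ with}\quad\ip h{d_1}\le\alpha\Lambda\eta,\quad\|d_2\|\le2\alpha\Lambda\delta .
\]
A pair $(u,\varphi)\in[m]\times\R^m$ is a \emph{profile} of $h$ if
\[
W_{ui}\ge w^*/2\qquad\text{and}\qquad\Lambda|W_{ui}\varphi_r-W_{ri}|\le7\rho\quad\text{for all }r.
\]
For a profile and any $b$ with $\|b\|_1\le\Lambda$,
\begin{equation}\label{prof}
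|W_{ui}\ip b\varphi-(bW_0)_i|\le7\rho .
\end{equation}

\section{Technical Lemmas}

\begin{lem}\label{small}
1. If $\|b\|_1\le\alpha\Lambda$, $\|z-bX\|\le\alpha\Lambda\delta$ and $y=bW_0$, then $z-y_ih$ is $\alpha$-small.

2. If $d$ is $\alpha$-small and $0<t\le1$, then $\ip h{(|d|-th)_+}\le\alpha^2\zeta^2/t$.

3. If $d$ is $1$-small and $t>0$, then $|\ip dh|\le2\zeta$ and $\|\min(|d|,th)\|\le\sqrt{t\Lambda\eta}+2\Lambda\delta$.
\end{lem}

\begin{proof}
For the first part, note that $\|y\|_1\le\|b\|_1$ and $\|bZ\|\le\alpha\Lambda\delta$. Take $d_1=\sum_{j\ne i}|y_j|h_j$ and $d_2=|z-yH_0|$.

For the second, we have $(|d|-th)_+\le d_1+(d_2-th)_+$, and $h\,(d_2-th)_+\le d_2^2/(4t)$ entrywise. The inner product is thus at most $\alpha\Lambda\eta+(\alpha\Lambda\delta)^2/t\le\alpha^2\zeta^2/t$.

For the third, $|\ip dh|\le\Lambda\eta+2\Lambda\delta\le2\zeta$. Also, $\min(|d|,th)\le\min(d_1,th)+d_2$ and $\min(d_1,th)^2\le t\,d_1h$ entrywise.
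\end{proof}

In particular,
\begin{equation}\label{coef}
|\ip zh-(bW_0)_i|\le2\zeta\qquad\text{for all }(z,b)\in\Omega .
\end{equation}
Applied to $(h,b^*)$, this gives $\Lambda w^*\ge1-2\zeta\ge1/2$. The entries of $W_0$ sum to at most $m$, so $k\le2\Lambda m$.

\begin{lem}\label{ratio}
Let $B_r=\{c:\Lambda|x_r(c)-W_{ri}h(c)|>2\rho h(c)\}$. Then $\|h_{B_r}\|\le\zeta/\rho$. If $W_{ui}\ge w^*/2$, $h(c)>0$ and $c\notin B_r\cup B_u$, then
\[
\Lambda\,\big|W_{ui}\,x_r(c)/x_u(c)-W_{ri}\big|\le7\rho .
\]
\end{lem}

\begin{proof}
The vector $d=\Lambda(x_r-W_{ri}h)$ is $1$-small, and $\rho h\le(|d|-\rho h)_+$ on $B_r$. Lemma~\ref{small} gives $\rho\|h_{B_r}\|^2\le\zeta^2/\rho$.

For the second claim, let $A=\Lambda W_{ui}\ge1/4$ and $A'=\Lambda W_{ri}\le2A$. Then $x_r(c)/x_u(c)=(A'+e')/(A+e)$ with $|e|,|e'|\le2\rho$. The quantity to be bounded equals
\[
\frac{|Ae'-A'e|}{A+e}\le\frac{6\rho A}{A-2\rho}\le7\rho.\qedhere
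\]
\end{proof}

\begin{lem}\label{square}
For every $v\in\C$ there is $y\in\R^k_{\ge0}$ with $\|y\|_1\le\Lambda$, $\|y\|\le1+5\varepsilon$ and
\[
\Big\|v-\Big(\sum_jy_j^2h_j^2\Big)^{1/2}\Big\|\le6\varepsilon .
\]
\end{lem}

\begin{proof}
Take $(v,b)\in\Omega$. Put $y=(bW_0)_+$, $P=yH_0$ and $P'=(-bW_0)_+H_0$. Then $\|v-P+P'\|\le2\varepsilon$. The vectors $P$ and $P'$ use disjoint sets of archetypes, so $\ip P{P'}\le\eta\Lambda^2\le\varepsilon^2$. Since $v$ and $P'$ are nonnegative,
\[
0\le\ip v{P'}\le\varepsilon^2-\|P'\|^2+2\varepsilon\|P'\| .
\]
Hence $\|P'\|\le3\varepsilon$ and $\|v-P\|\le5\varepsilon$.

The vector $S_0=(\sum_jy_j^2h_j^2)^{1/2}$ satisfies $0\le S_0\le P$ and $\|S_0\|=\|y\|$. Therefore $\|y\|\le\|P\|\le1+5\varepsilon$, and
\[
\|P-S_0\|^2\le\|P\|^2-\|S_0\|^2=\sum_{j\ne l}y_jy_l\ip{h_j}{h_l}\le\varepsilon^2.\qedhere
\]
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{list}}

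Fix $i$, and choose $u$ with $W_{ui}=w^*$. Suppose that a trial produces a profile $(u,\varphi)$, and let $(z,b)$ be its maximizer. By \eqref{prof}, \eqref{coef} and optimality,
\[
\ip zh\ge W_{ui}\ip b\varphi-7\rho-2\zeta\ge W_{ui}\ip{b^*}\varphi-7\rho-2\zeta\ge1-14\rho-4\zeta .
\]
As $\|z\|\le1$, we get $\|z-h\|^2\le28\rho+8\zeta\le\sigma^2$. In particular, $z$ is added to $\V$.

It remains to bound the probability of a profile. Let $\pi^*$ be the distribution $h(c)^2$ conditioned on $c\notin B_u$. By Lemma~\ref{ratio}, $\pi^*\le2h^2$ and $\pi^*(B_r)\le2\zeta^2/\rho^2\le\zeta/4$. Consider $N$ independent draws from $\pi^*$. The probability that at least half of them fall in one of the sets $B_r$ is at most
\[
m\,2^N(\zeta/4)^{N/2}=m\,\zeta^{N/2}\le1/2 .
\]
Otherwise, Lemma~\ref{ratio} shows that the medians form a profile.

Outside $B_u$ we have $x_u\ge h/(4\Lambda)$, and $\|x_u\|\le1+\delta\le2$. Hence $\pi_u\ge\pi^*/(256\Lambda^2)$. Clearly $\pi_u\ge\pi^*/(2n)$ as well, so $\pi_u\ge\pi^*/Q$. Each trial therefore gives a profile with probability at least $Q^{-N}/2$, and all trials fail with probability at most $1/(200\Lambda m)$. A union bound over the $k\le2\Lambda m$ archetypes finishes the proof.\qed

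\subsection{Proof of Proposition~\ref{prune}}

\emph{Each $v_i$ is kept.} Let $v=v_i$, and let $f$ be the indicator of $\{c:v(c)\le2h(c)\}$. Where $f=0$ we have $v\le2(v-h)$. Thus $\|v\|_f\ge\|v\|-2\sigma\ge1-3\sigma$.

Let $v'\in\V$ satisfy $\|v'-v\|\ge0.006$. Then $\|v'-h\|\ge0.005$ and $\|v'\|\le1$, so $0\le\ip{v'}h\le1-12.5\sigma$. By Lemma~\ref{small}, $v'=y_ih+d$, where $d$ is $1$-small and $|y_i|\le\ip{v'}h+2\zeta$. The same lemma gives
\[
\|\min(v',Mv)\|_f\le\|\min(v',2Mh)\|\le|y_i|+\sqrt{2M\Lambda\eta}+2\Lambda\delta\le1-12.5\sigma+4\varepsilon/\sigma .
\]
This is at most $1-12\sigma$, so \eqref{test} holds.

\emph{Distant candidates are discarded.} Suppose that $v\in\V$ is farther than $0.01$ from every archetype and that $f$ satisfies \eqref{test}. Then every $v_j$ appears among the constraints. Take $y$ from Lemma~\ref{square}, and put
\[
J=\{j:y_j\ge1/M\},\qquad S=\Big(\sum_{j\in J}y_j^2v_j^2\Big)^{1/2},\qquad S_0=\Big(\sum_jy_j^2h_j^2\Big)^{1/2}.
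\]
Applying the triangle inequality in $\R^k$ at each feature,
\[
\|S-S_0\|^2\le\sum_{j\in J}y_j^2\|v_j-h_j\|^2+\sum_{j\notin J}y_j^2\le(1+5\varepsilon)^2\sigma^2+\Lambda/M\le(1.5\sigma)^2 .
\]
Hence $\|S-v\|\le2\sigma$ and $\|\min(S,v)\|_f\ge1-5\sigma$. On the other hand, entrywise,
\[
\min(S,v)^2\le\sum_{j\in J}\min(y_jv_j,v)^2\le\sum_{j\in J}y_j^2\min(v_j,Mv)^2 .
\]
By \eqref{test}, $\|\min(S,v)\|_f\le(1+5\varepsilon)(1-12\sigma)<1-5\sigma$, a contradiction.

So each kept candidate is within $0.01$ of an archetype, and each archetype has such a candidate. Distinct archetypes are at distance at least $\sqrt{2-2\eta}>1.4$. A maximal $1$-separated subset therefore has exactly one candidate for each archetype.\qed

\subsection{Proof of Proposition~\ref{refine}}

\emph{The pair $(u,\varphi)$ is a profile.} Let $E=\{c:|v(c)-h(c)|>v(c)/10\}$. Then $\|v_E\|\le0.1$, and Lemma~\ref{ratio} gives $\|v_{B_r}\|\le0.02$. The union of $E$ and any two sets $B_r$ thus carries less than half of the weight $\|v\|^2$.

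If $c\notin E$ and $v(c)>0$, then $h(c)/v(c)\in[0.9,1.1]$. Hence the median of $\Lambda x_r/v$ lies between $0.9\Lambda W_{ri}-3\rho$ and $1.1\Lambda W_{ri}+3\rho$. Since $\Lambda w^*\ge1/2$, the maximizer $u$ has $W_{ui}\ge w^*/2$. Lemma~\ref{ratio} now shows that $(u,\varphi)$ is a profile.

It follows that $|\varphi_r|\le3$, and Lemma~\ref{small} gives
\begin{equation}\label{gr}
|g_r|\le7\rho h+|d^{(r)}|\qquad\text{with $d^{(r)}$ $4$-small.}
\end{equation}
Every $z\in\mathcal F$ is within $0.02$ of $h$. If $(z,b)\in\Omega$ and $y=bW_0$, then Lemma~\ref{small} and \eqref{coef} give
\begin{equation}\label{zdec}
z=y_ih+d\qquad\text{with $y_i\in[0.97,1.01]$ and $d$ $1$-small.}
\end{equation}

\emph{Feasibility.} Apply \eqref{zdec} to $z^t$. Together with \eqref{gr}, it gives
\[
(|g_r|-z^t/10)_+\le\big(|d^{(r)}|+|d|/10-h/20\big)_+ .
\]
The vector $|d^{(r)}|+|d|/10$ is $4.1$-small. By Lemma~\ref{small}, the inner product of the right side with $h$ is at most $20(4.1)^2\zeta^2\le400\zeta^2$. Since $h\in\mathcal F$, the archetype itself is feasible.

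\emph{Contraction.} Let $\Delta_t$ be the distance from $z^t$ to the line $\R h$. Now apply \eqref{zdec} to $z=z^{t+1}$, and put $G=\{c:d(c)>2h(c)\}$ and $\xi=\|z_G\|$. Since $z\ge0$, we have $|d|\le2h$ outside $G$. On $G$ we have $0\le d\le z$. Lemma~\ref{small} gives $\|\min(|d|,2h)\|\le2\zeta$, and therefore
\begin{equation}\label{split}
\|h_G\|\le\zeta,\qquad\Delta_{t+1}\le\|d\|\le\xi+2\zeta .
\end{equation}

By \eqref{prof}, \eqref{coef} and \eqref{zdec}, the ratio $\lambda=\ip b\varphi/\ip{b^*}\varphi$ lies in $[0.9,1.1]$. The vector $a=(b-\lambda b^*)/\Lambda$ is orthogonal to $\varphi$, so $\sum_ra_rg_r=(b-\lambda b^*)X$. Hence
\[
z=\lambda h+\sum_ra_rg_r+e,\qquad\|a\|_1\le3,\quad\|e\|\le3\zeta .
\]
Taking the inner product with $z_G$ and using \eqref{split},
\[
\xi^2\le3\max_r\ip{z_G}{|g_r|}+4.1\zeta\xi .
\]
We also have $\|z^t_G\|\le\Delta_t+\|h_G\|\le\Delta_t+\zeta$. The constraint \eqref{update} then gives
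\[
\ip{z_G}{|g_r|}\le400\zeta^2+\xi(\Delta_t+\zeta)/10 .
\]
Combining the last two displays, $\xi^2\le1200\zeta^2+\xi(0.3\Delta_t+4.4\zeta)$. Thus $\xi\le0.3\Delta_t+40\zeta$, and
\[
\Delta_{t+1}\le0.3\Delta_t+42\zeta .
\]
After $\lceil\log(1/\zeta)\rceil$ steps, $\Delta_t\le61\zeta$. The iterate has norm at least $0.98$ and makes an acute angle with $h$. Hence $\|\hat h-h\|\le\sqrt2\,\Delta_t/0.98\le100\zeta$.\qed

\subsection{Proof of Theorem~\ref{main}}

The error bound follows from Propositions~\ref{list}, \ref{prune} and~\ref{refine}. The number and size of the convex programs are polynomial in $m$, $n$, $\log(1/\zeta)$ and the number of trials. The time bound follows from
\[
Q^N\le Q^2\,Q^{2\log(2m)/\log(1/\zeta)}\le4n^2(2m)^{2\log(256\Lambda^2)/\log(1/\zeta)} .
\]
By \eqref{cond}, $\sqrt{\Lambda\eta}\le\Lambda^{-1/2}$. If $\delta\le\Lambda^{-1-\gamma}$, then $\zeta\le\min(c_0,2\Lambda^{-\gamma})$, so $\zeta^2\le(2\Lambda)^{-\gamma}$. Hence $\log(2\Lambda)/\log(1/\zeta)\le2/\gamma$.\qed

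\subsection{Proof of Theorem~\ref{lower}}

Part 1) The two set systems below are those exchanged in the classical derivation of a projective plane \citep{Ost64}. We verify what we need directly.

Let $q=p^2$, and let $a$ range over representatives of the $p+1$ lines through the origin of $\mathbb F_p^2$. The features are the $2\times2$ matrices over $\mathbb F_p$, together with a symbol $\infty_a$ for each $a$. Put $U_a=\{a^\top x:x\in\mathbb F_p^2\}$. A block of the first kind is a coset of $U_a$ together with $\infty_a$. Transposing all matrices gives the blocks of the second kind.

There are $k=q(p+1)$ blocks of each kind, all of size $q+1$. Two distinct blocks of the same kind share exactly one feature. It is $\infty_a$ if they have the same $a$, and otherwise a matrix, because $U_a$ and $U_{a'}$ are complementary subspaces. The normalized indicators $h_R$ of either kind thus have overlap $1/(q+1)$ and an invertible Gram matrix.

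Fix a block $S$ of the second kind, and put $t_R=|R\cap S|$ for $R$ of the first kind. Since $U_a\cap U_{a'}^\top$ has $p$ elements, $t_R\le p+1$. This is the claimed bound on inner products.

Each matrix lies in $p+1$ blocks of the first kind, and each symbol lies in $q$ of them. Any two features of $S$ lie together in exactly one such block. For a matrix and a symbol this is clear, and two matrices of $S$ differ by a matrix of rank one. Counting gives
\[
\sum_Rt_R=k+q,\qquad\sum_Rt_R(t_R-1)=q(q+1).
\]
Let $y_R=(t_R-1)/q$ and $f=\sum_Ry_R\mathbf 1_R$. Then $\sum_Ry_R=1$ and $\ip f{\mathbf 1_R}=qy_R+1=t_R$. It follows that
\[
\|f\|^2=\ip f{\mathbf 1_S}=\sum_Ry_Rt_R=q+1=\|\mathbf 1_S\|^2 ,
\]
so $f=\mathbf 1_S$.

The two families have the same average $\bar h$. Take as data $\bar h$ and the points $x_B=(h_B+(p+1)\bar h)/(p+2)$, for all blocks $B$ of either kind. By the identity just proved,
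\[
x_S=\sum_R\frac{t_R}{q(p+2)}\,h_R ,
\]
which is a convex combination. So all data points lie in the convex hull of the first family. By symmetry, they also lie in that of the second. The mixing condition holds with $\Lambda=2p+3$, since $h_B=(p+2)x_B-(p+1)\bar h$.

For the last statement, Bertrand's postulate gives a prime $p\in[\eta^{-1/2},2\eta^{-1/2}]$. Both factorizations then belong to $\M(\eta,\Lambda,0)$. Since $(p+1)/(p^2+1)\le3/5$, their Hausdorff distance is at least $\sqrt{4/5}>0.88$. Any estimate is at distance at least $0.44$ from one of them.

\smallskip\noindent
Part 2) Let $q=\lceil1/\eta\rceil$. The features are the cells of a $q\times q$ grid and three more coordinates, with unit vectors $e_0,e_1,e_2$. For $a,\tau\in[0,1]$ and $j\in[q]$, define
\begin{align*}
R_j&=\sqrt{(1-\tau^2)/q}\;\mathbf 1_{\text{row }j}+\tau e_1,& h&=\sqrt{1-a^2}\,e_0+ae_1,\\
C_j&=\sqrt{(1-\tau^2)/q}\;\mathbf 1_{\text{column }j}+\tau e_2,& h'&=\sqrt{1-a^2}\,e_0+ae_2 .
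\end{align*}
The first set of archetypes consists of all $R_j$, all $C_j$ and $h$. The second has $h'$ in place of $h$. Both have overlap at most $\max(1/q,\tau^2,a\tau)$, and the averages satisfy $\bar R-\bar C=\tau(e_1-e_2)$.

With $\lambda=2/(\Lambda+1)$, put $x=\lambda h+(1-\lambda)\bar C$ and $x'=\lambda h'+(1-\lambda)\bar R$. Then
\[
x-x'=(\lambda a-(1-\lambda)\tau)(e_1-e_2).
\]
The noiseless data are all $R_j$ and $C_j$, together with $x$ in the first model and $x'$ in the second. The mixing condition holds because $(2-\lambda)/\lambda=\Lambda$. In both models, let the last observed point be $(x+x')/2$. We use two choices of parameters.
\begin{itemize}
\item If $a^2=\eta(\Lambda-1)/2$ and $\tau^2=2\eta/(\Lambda-1)$, then $x=x'$, the overlap is at most $\eta$, and $\|h-h'\|=\sqrt{\eta(\Lambda-1)}\ge0.8\sqrt{\Lambda\eta}$.
\item If $a=\sqrt2\,\delta/\lambda$ and $\tau=0$, then the noise has norm $\delta$, and $\|h-h'\|=(\Lambda+1)\delta$.
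\end{itemize}
In both cases $\|h-h'\|\le1$, and every other archetype is at distance at least one from $h$. One of the choices therefore gives Hausdorff distance at least $\max(0.8\sqrt{\Lambda\eta},\Lambda\delta)\ge2\zeta/5$. Any estimate errs by at least half of this in one of the two models.\qed

\subsection{Proof of Theorem~\ref{exact}}

Let $\|\hat h-h\|\le100\zeta$ and $S=S_i$. At most $(100\zeta/\nu)^2s\le\mu^4s/1000$ features have $|\hat h(c)-h(c)|>\nu/\sqrt s$. With the first regularity condition, this gives
\[
|G^c\setminus S|\le\mu^4s/1000,\qquad|G\cap S|\le\mu^4s/500 .
\]
Put $a^*=1/\ip h{\hat h}\in[1,2]$. The vector $z^*=a^*h$ is feasible for \eqref{round}. Write an optimal solution as $z=ah+e+e'$, where $e$ lies in the span of the other archetypes and $\|e'\|\le4\Lambda\delta$. Let $g=e+e'$.

The equation $\ip{z-z^*}{\hat h}=0$ implies $|a-a^*|\le2\|g\|$, so $\|z-z^*\|\le3\|g\|$. Outside $S$ we have $z^*=0$ and $z=g\ge0$. By optimality,
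\begin{equation}\label{l1up}
\|g_{G\setminus S}\|_1\le\sum_{c\in G\cap S}(z^*(c)-z(c))\le0.14\,\mu^2\sqrt s\,\|g\| .
\end{equation}

Suppose that $\|e'\|<\mu\|e\|/4$, and let $t=\|e\|/\sqrt s$. By the second regularity condition,
\[
\|\min(|g|,t)_{G\setminus S}\|\ge\mu\|e\|-t\sqrt{|G^c\setminus S|}-\|e'\|\ge\mu\|e\|/2 .
\]
Since $|g|\ge\min(|g|,t)^2/t$, we get $\|g_{G\setminus S}\|_1\ge\mu^2\sqrt s\,\|e\|/4$. This contradicts \eqref{l1up}, because $\|g\|\le1.25\|e\|$.

Hence $\|e\|\le4\|e'\|/\mu$, and $\|z-z^*\|\le15\|e'\|/\mu\le60\Lambda\delta/\mu$. As $\|z^*\|\ge1$, normalizing at most doubles this distance.\qed

\subsection{Proof of Proposition~\ref{random}}

Let $\Gamma$ be the matrix before normalization, with rows $\Gamma_i$. Put $s=\theta n$, $\mu=1/450$ and $\nu=\mu^4/4000$. Below, $c>0$ denotes an absolute constant.

For large $C$, Chernoff bounds and a union bound show that the following hold for all $i\ne j$, with probability at least $0.995$:
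\begin{itemize}
\item $0.3s\le\|\Gamma_i\|^2\le s$ and $\ip{\Gamma_i}{\Gamma_j}\le0.3\theta s$, the means being $s/3$ and $\theta s/4$;
\item at most $4\nu s$ entries of $\Gamma_i$ lie in $(0,2\nu]$, and $|S_i^c|\ge n/3$.
\end{itemize}
These facts give the overlap bound and the first regularity condition.

For the second condition, fix $i$ and condition on $\Gamma_i$, with $|S_i^c|\ge n/3$. For $y\in\R^k$ with $y_i=0$, the entries of $e=y\Gamma$ are independent copies of a variable $Y$. The map $y\mapsto(\E Y^2/\theta)^{1/2}$ is a norm, and it suffices to consider its unit sphere.

An entry of $\Gamma$ has variance at least $\theta/5$, so $\|y\|^2\le5$ on this sphere. Centered entries are bounded by one, and therefore
\[
\E(Y-\E Y)^4\le5\,\mathrm{Var}\,Y+3(\mathrm{Var}\,Y)^2\le8\theta,\qquad\E Y^4\le8(8\theta+\theta^2)\le72\theta .
\]
Since $(Y^2-36)_+\le Y^4/144$, we obtain $\E\min(Y^2,36)\ge\theta/2$. A Chernoff bound gives
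\[
\|\min(|e|,6)_{S_i^c}\|\ge\sqrt s/3
\]
except with probability $\exp(-cs)$.

Next, a convex $L$-Lipschitz function of independent variables in $[0,1]$ exceeds its median by $t$ with probability at most $4\exp(-t^2/(4L^2))$ \citep{Tal95}. The function $\Gamma\mapsto\|y\Gamma\|$ is convex and $\sqrt5$-Lipschitz. Its mean square is $s$, so its median is at most $\sqrt{2s}$. Hence $\|e\|\le2\sqrt s$ except with probability $4\exp(-cs)$.

The sphere has a $1/30$-net with at most $61^k$ points, and $s\ge Ck$. For large $C$, both estimates hold on the nets for all $i$, except with probability $0.005$. Passing from the net to the sphere gives first $\|e\|\le2\sqrt s/(1-1/30)\le3\sqrt s$, and then
\[
\|e\|\ge\|\min(|e|,6)_{S_i^c}\|\ge\sqrt s/3-3\sqrt s/30\ge\sqrt s/5 .
\]
Finally, $\min(|e|,\|e\|/\sqrt s)\ge\min(|e|,1/5)\ge\min(|e|,6)/30$. The norm of this vector on $S_i^c$ is therefore at least $\sqrt s/150\ge\|e\|/450$.\qed

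\end{document}
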